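# A short proof of the oracle inequality for leave-$p$-out cross-validation in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Celisse's oracle inequality for the leave-$p$-out (Lpo) selection of projection density estimators. The density is square-integrable, and the number of models is polynomial in the sample size $n$. The models satisfy a sup-norm condition and a lower bound on their estimation error, and the smallest risk is of larger order than $(\log n)^2/n$. The three other assumptions of the original theorem are not needed. With probability at least $1-6/n^2$ for large $n$, the leading constant is at most $(1+o(1))\,n/(n-p)$, simultaneously for all $p$. The proof uses neither Talagrand's inequality nor an inequality for $U$-statistics. Its only concentration tool is a Chernoff bound for a stopped martingale, which we prove in a few lines.

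**AMS subject classifications:** Primary 62G09; secondary 62G07, 60G42.

**Keywords and phrases:** Cross-validation, leave-$p$-out, density estimation, oracle inequality, projection estimators, stopped martingale.

## 1. Introduction

### 1.1. Model selection

Suppose estimators $\{\hat s_m\}_{m\in\mathcal M_n}$ of a density $s$ are available, and an index $\hat m$ is chosen from the data. The quality of this choice is expressed by an oracle inequality
$$\|s-\hat s_{\hat m}\|^2\le C_n\inf_{m\in\mathcal M_n}\|s-\hat s_m\|^2$$
holding with high probability. The rule is asymptotically optimal when $C_n\to1$. A classical way to prove this is to show that both the selection criterion and the loss stay uniformly close to the risk (see for instance Stone, 1984). For projection estimators, the main difficulty is to bound the squared estimation error from both sides with a small relative error.

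### 1.2. Cross-validation

Least-squares cross-validation for densities is due to Rudemo (1982) and Bowman (1984). Early optimality results for kernel estimators were obtained by Hall (1983) and Stone (1984).

For Lpo and projection estimators, the oracle inequality considered here is Theorem 3.1 of Celisse (2014). The proof in the March 2012 version of that paper combines Bernstein's inequality with two forms of Talagrand's inequality (Bousquet, 2002; Klein and Rio, 2005). It also compares the first two moments of the estimation error, and shows that the oracle and the selected model both have dimension at least $(\log n)^4$.

The closest alternative treatments are the following.

* Lerasle (2012) studies resampling penalties by means of Talagrand's inequality. The density may be unbounded, and the assumptions involve the unit balls of sums of two models.
* Arlot and Lerasle (2016) treat Lpo and $V$-fold criteria together. They assume a bounded density, and either nested models or uniformly bounded projections.
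* Lerasle, Magalhães and Reynaud-Bouret (2016) treat penalized selection of general kernel estimators of a bounded density.

The last two works rely on exponential inequalities for degenerate $U$-statistics, as in Houdré and Reynaud-Bouret (2003). The proof of that inequality itself uses Talagrand's inequality, to control the conditional variance of a martingale.

### 1.3. Main contributions

We prove Celisse's theorem, with the same constant and probability bound, under five of its eight assumptions (Theorem 3.1). No concentration result is quoted. Three observations shorten the argument.

1. The centered squared estimation error is the last value of a martingale whose increments are controlled by its own current value. Stopping it at its first large deviation gives both tails at once.
2. Every deviation is measured against the full risk of the model. Small dimensions then need no separate treatment, and the linear term is bounded without any condition relating two models.
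3. The parameter $p$ only multiplies a nonnegative variance estimator. One comparison therefore covers all $p$.

The stopping device is not new. It is standard in the differential equation method (Wormald, 1999; Warnke, 2019), and Li (2024) applies it to the squared norm of a weighted sum of sub-Gaussian unit vectors. Oliveira (2013) uses the same martingale decomposition with moment inequalities. Here it is combined with a variance-sensitive bound in the manner of Freedman (1975), which suits unbounded densities.

Section 2 sets the notation and computes the Lpo criterion. Section 3 derives the theorem from one deviation bound. That bound is proved in Appendix A, using the martingale lemma of Appendix B.

## 2. Cross-validation and risk estimation

### 2.1. Statistical framework

#### 2.1.1. Notation

We observe i.i.d. variables $X_1,\dots,X_n$ whose law $P$ has density $s\in L^2([0,1])$. Functions are real-valued, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1])$. Note that $\|s\|\ge\int s=1$. We write
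$$Pt=\int ts,\qquad P_nt=\frac1n\sum_{i=1}^nt(X_i),\qquad \nu_n=P_n-P .$$

#### 2.1.2. Projection estimators

For each $m$ in a finite nonempty set $\mathcal M_n$, the model $S_m$ is a subspace of $L^2([0,1])$ of finite dimension $D_m\ge1$, with orthonormal basis $\{\varphi_\lambda\}_{\lambda\in\Lambda(m)}$. Put
$$\psi_m(x)=\sum_{\lambda\in\Lambda(m)}\varphi_\lambda(x)\,\varphi_\lambda\in S_m,\qquad \phi_m(x)=\|\psi_m(x)\|^2=\sum_{\lambda\in\Lambda(m)}\varphi_\lambda^2(x).$$
Then
$$\langle t,\psi_m(x)\rangle=t(x)\qquad\text{for } t\in S_m. \tag{1}$$
The projection estimator and the orthogonal projection of $s$ onto $S_m$ are
$$\hat s_m=\frac1n\sum_{i=1}^n\psi_m(X_i),\qquad s_m=\mathbb E[\psi_m(X_1)].$$
Set
$$B_m=\|s-s_m\|^2,\qquad Z_m=\|\hat s_m-s_m\|,\qquad V_m=\mathbb E[Z_m^2].$$
The loss is $\|s-\hat s_m\|^2=B_m+Z_m^2$, and the risk is $R_m=B_m+V_m$. We fix a deterministic index $o$ minimizing $R_m$, and write $R_n^*=R_o$.

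### 2.2. Leave-$p$-out cross-validation

For $e\subset\{1,\dots,n\}$, let $\hat s_m^{\,e}$ and $\hat s_m^{(e)}$ be the averages of $\psi_m(X_i)$ over $i\in e$ and $i\notin e$ respectively. For $1\le p\le n-1$, the Lpo criterion is
$$\hat R_p(m)=\binom np^{-1}\sum_{\mathrm{Card}(e)=p}\Big[\|\hat s_m^{(e)}\|^2-\frac2p\sum_{i\in e}\hat s_m^{(e)}(X_i)\Big]. \tag{2}$$
We denote by $\hat m(p)$ any of its minimizers over $\mathcal M_n$.

### 2.3. Closed-form expression for the Lpo risk estimator

The next identity is a form of Proposition 2.1 of Celisse (2014); see also Lemma 1 of Arlot and Lerasle (2016).

**Lemma 2.1.** *Let $\rho=n/(n-p)$. Then*
$$\hat R_p(m)=-\|\hat s_m\|^2+(1+\rho)\hat V_m,\qquad\text{where}\quad \hat V_m=\frac1{n(n-1)}\sum_{i=1}^n\|\psi_m(X_i)-\hat s_m\|^2\ge0 .$$

*Proof of Lemma 2.1.* Let $a$ and $u$ be the averages of the diagonal and off-diagonal entries of the matrix $(\langle\psi_m(X_i),\psi_m(X_j)\rangle)_{i,j}$. Expanding the squares gives
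$$\|\hat s_m\|^2=u+\frac{a-u}n,\qquad \hat V_m=\frac{a-\|\hat s_m\|^2}{n-1}=\frac{a-u}{n}.$$
By (1), the bracket in (2) equals $\|\hat s_m^{(e)}\|^2-2\langle\hat s_m^{(e)},\hat s_m^{\,e}\rangle$. By symmetry, the average over $e$ of the squared norm is $u+(a-u)/(n-p)$, and that of the inner product is $u$. Hence $\hat R_p(m)=\rho\hat V_m-u$. Finally, $u=\|\hat s_m\|^2-\hat V_m$. ∎

## 3. Optimal cross-validation for model selection

### 3.1. Assumptions

We keep the labels of Celisse (2014). The constants $a_{\mathcal M}\ge0$ and $\Phi,\xi>0$ do not depend on $n$.

*Square-integrable density:*
$$s\in L^2([0,1]). \tag{SqI}$$

*Polynomial collection:*
$$\mathrm{Card}(\mathcal M_n)\le n^{a_{\mathcal M}}. \tag{Pol}$$

*Model regularity:*
$$\|\phi_m\|_\infty\le\Phi D_m\quad\text{for all }m\in\mathcal M_n. \tag{RegD}$$

*Estimation error and dimension:*
$$\sqrt n\,\mathbb E[Z_m]\ge\sqrt{\xi D_m}\quad\text{for all }m\in\mathcal M_n. \tag{LoEx}$$

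*Rate of the oracle:*
$$nR_n^*/(\log n)^2\to+\infty. \tag{OrSp}$$

The original theorem also assumes a maximal dimension (Dmax), a model of dimension about $\sqrt n$ (Rich), and two-sided polynomial bounds on $B_m$ (Bias). We use none of these.

### 3.2. Main oracle inequality

Define
$$\kappa=\frac\Phi\xi,\qquad \theta_n=\|s\|\sqrt{\frac{\kappa}{n(1\wedge R_n^*)}},\qquad \delta_n=64\sqrt{(a_{\mathcal M}+2)\,\theta_n\log n}. \tag{3}$$
Celisse's constant is
$$C_n(p)=\frac{T_B^+\vee T_V^+}{T_B^-\wedge T_V^-},$$
where
$$T_B^\pm=1\pm\delta_nK(n,p),\qquad T_V^\pm=\frac{(1\pm\delta_n)(1\pm4\delta_n)}{1-p/n}\pm2\delta_nK(n,p)(3\pm4\delta_n),$$
and $K(n,p)=1+\frac2{n-1}+\frac p{(n-p)(n-1)}$.

**Theorem 3.1.** *Assume* (SqI), (Pol), (RegD), (LoEx) *and* (OrSp). *Then $\delta_n\to0$ and $n\delta_n\to+\infty$. For every $n\ge3$ with $\delta_n<1/23$, there is an event $\tilde\Omega$ of probability at least $1-6/n^2$ on which, for all $p\in\{1,\dots,n-1\}$,*
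$$\|s-\hat s_{\hat m(p)}\|^2\le\frac n{n-p}\cdot\frac{1+\delta_n}{1-\delta_n}\,\inf_{m\in\mathcal M_n}\|s-\hat s_m\|^2 . \tag{4}$$
*Moreover, for these $n$ and $p$,*
$$1\le\frac n{n-p}\cdot\frac{1+\delta_n}{1-\delta_n}\le C_n(p). \tag{5}$$

Together, (4) and (5) give Theorem 3.1 of Celisse (2014). The condition "$\delta_n\to+\infty$" in the 2012 statement is a misprint for $\delta_n\to0$, corrected in the published version. If $p=o(n)$, the Borel–Cantelli lemma shows that the ratio of the selected loss to the oracle loss tends to $1$ almost surely.

*Proof of Theorem 3.1.* By (OrSp), $\theta_n\log n\to0$, so $\delta_n\to0$. Since $\theta_n\ge\sqrt{\kappa/n}$, we have $n\delta_n\to+\infty$.

Fix $n\ge3$ with $\delta_n<1/23$, which forces $\theta_n\le1/4$, and put $\varepsilon=\delta_n/8$. Let $\tilde\Omega$ be the event on which, for all $m\in\mathcal M_n$,
$$|Z_m^2-V_m|\le\varepsilon R_m,\qquad|\hat V_m-V_m|\le2\varepsilon R_m,\qquad|\nu_n(s_m-s_o)|\le\varepsilon R_m. \tag{6}$$
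Since $\varepsilon^2/(64\theta_n)=(a_{\mathcal M}+2)\log n$, Proposition A.1 and (Pol) give $\mathbb P(\tilde\Omega)\ge1-6/n^2$. We work on this event.

By (1), $\|\hat s_m\|^2=\|s\|^2-B_m+2\nu_n(s_m)+Z_m^2$. Lemma 2.1 therefore reads
$$\hat R_p(m)+\|s\|^2+2\nu_n(s_o)=G(m)+(\rho-1)\hat V_m,$$
where
$$G(m)=B_m-Z_m^2+2\hat V_m-2\nu_n(s_m-s_o).$$
By (6), $|G(m)-R_m|\le7\varepsilon R_m$ and $\hat V_o\le(1+2\varepsilon)R_o$. The index $\hat m=\hat m(p)$ minimizes $G(m)+(\rho-1)\hat V_m$, and $(\rho-1)\hat V_{\hat m}\ge0$. Hence
$$(1-7\varepsilon)R_{\hat m}\le G(\hat m)\le G(o)+(\rho-1)\hat V_o\le\rho(1+7\varepsilon)R_o .$$
By (6) again, each loss $\|s-\hat s_m\|^2$ lies between $(1-\varepsilon)R_m$ and $(1+\varepsilon)R_m$. Thus
$$\frac{\|s-\hat s_{\hat m}\|^2}{\inf_m\|s-\hat s_m\|^2}\le\frac{(1+\varepsilon)R_{\hat m}}{(1-\varepsilon)R_o}\le\rho\,\frac{1+8\varepsilon+7\varepsilon^2}{1-8\varepsilon+7\varepsilon^2}\le\rho\,\frac{1+8\varepsilon}{1-8\varepsilon},$$
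which is (4).

For (5), note that $1\le K(n,p)\le3$. It follows that
$$0<T_B^-\le1-\delta_n,\qquad T_V^-\ge1-23\delta_n>0,\qquad T_V^+\ge\rho(1+\delta_n).$$
Therefore $C_n(p)\ge T_V^+/T_B^-\ge\rho(1+\delta_n)/(1-\delta_n)\ge1$. ∎

## 4. Discussion

Assumptions (RegD) and (LoEx) are used only through the inequality $\|\phi_m\|_\infty\le\kappa nR_m$, which can replace them in Theorem 3.1. Assumption (OrSp) serves only to make $\delta_n$ tend to $0$.

The explicit form (3) also gives rates. Suppose the lower bound $B_m\ge c_\ell D_m^{-\ell}$ of (Bias) holds. Then
$$R_m\ge c_\ell D_m^{-\ell}+\xi D_m/n\ge(c_\ell\wedge\xi)\,n^{-\ell/(\ell+1)},$$
so $\delta_n=O\big(n^{-1/(4\ell+4)}\sqrt{\log n}\big)$.

Finally, (4) is only an upper bound. Its constant increases with $p$, but this does not determine which $p$ performs best at a given sample size. We make no claim on that question.

## Appendix A: Bounding the deviations

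**Proposition A.1.** *Assume* (SqI), (RegD) *and* (LoEx). *Let $n\ge3$, $\theta=\theta_n\le1/4$ and $0<\varepsilon\le1$. For each $m\in\mathcal M_n$, the three inequalities* (6) *hold together with probability at least $1-6\exp(-\varepsilon^2/(64\theta))$.*

*Proof of Proposition A.1.* Write $R=R_m$, $V=V_m$ and $h=\sqrt{\kappa nR}$. By (3) and $\|s\|\ge1$,
$$h\|s\|\le\theta nR,\qquad h\le\theta n\sqrt R. \tag{7}$$
Jensen's inequality and (LoEx) give $\xi D_j\le nV_j$ for every index $j$. So $\|\phi_j\|_\infty\le\kappa nR_j$ by (RegD). As $R_o\le R$, both $\|\psi_m(x)\|$ and $\|\psi_o(x)\|$ are at most $h$ for almost every $x$. By (1),
$$\|t\|_\infty\le h\|t\|\qquad\text{for }t\in S_m\cup S_o. \tag{8}$$

The vectors $Y_k=(\psi_m(X_k)-s_m)/n$ are i.i.d. and centered, and their sum is $\hat s_m-s_m$. We have $\|s_m\|\le\mathbb E\|\psi_m(X_1)\|\le h$. For $t\in S_m$, we also have $Pt^2\le\|t\|_\infty\|t\|\|s\|\le h\|s\|\|t\|^2$. With (7), this gives
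$$\|Y_k\|\le2\theta\sqrt R,\qquad \mathbb E\|Y_k\|^2=\frac Vn\le\frac Rn,\qquad \mathbb E\langle t,Y_k\rangle^2\le\frac{Pt^2}{n^2}\le\frac{\theta R}n\|t\|^2\quad(t\in S_m). \tag{9}$$

We now check the hypothesis of Lemma B.1, with $\eta=16\theta$, for three martingales in the filtration $\mathcal F_k=\sigma(X_1,\dots,X_k)$.

*Diagonal term.* Let $a_k=(\|Y_k\|^2-V/n)/R$. By (9), the variable $\|Y_k\|^2/R$ takes values in $[0,4\theta^2]\subset[0,\theta]$ and has mean at most $1/n$. Hence
$$|a_k|\le\theta,\qquad\mathbb E[a_k^2]\le\theta/n .$$
The martingale with increments $a_k$ ends at $(Q-V)/R$, where $Q=\sum_{k=1}^n\|Y_k\|^2$.

*Quadratic term.* Let $W_k=Y_1+\dots+Y_k$ and $M_k=(\|W_k\|^2-kV/n)/R$. This is a martingale ending at $(Z_m^2-V)/R$, with increments
$$d_k=a_k+\frac2R\langle W_{k-1},Y_k\rangle .$$
If $|M_{k-1}|\le1$, then $\|W_{k-1}\|^2\le V+R\le2R$. Since $Y_k$ is independent of $\mathcal F_{k-1}$, we can apply (9) conditionally with $t=W_{k-1}$. On $\{|M_{k-1}|\le1\}$, the Cauchy–Schwarz and Minkowski inequalities then give
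$$|d_k|\le(1+4\sqrt2)\,\theta\le16\theta,\qquad\mathbb E[d_k^2\mid\mathcal F_{k-1}]\le(1+\sqrt8)^2\,\frac\theta n\le\frac{16\theta}n .$$

*Linear term.* Let $f=s_m-s_o$, so that $\|f\|\le\sqrt{B_m}+\sqrt{B_o}\le2\sqrt R$. By (8) and (7), both $\|s_m\|_\infty$ and $\|s_o\|_\infty$ are at most $h\|s\|\le\theta nR$. Hence $\|f\|_\infty\le2\theta nR$. Splitting the density as $s=s_m+(s-s_m)$, we get
$$Pf^2\le\|s_m\|_\infty\|f\|^2+\|f\|_\infty\|f\|\,\|s-s_m\|\le8\theta nR^2 .$$
The increments $b_k=(f(X_k)-Pf)/(nR)$ therefore satisfy
$$|b_k|\le4\theta,\qquad\mathbb E[b_k^2]\le8\theta/n .$$
Their martingale ends at $\nu_n(f)/R$.

By Lemma B.1, outside an event of probability at most $6\exp(-\varepsilon^2/(64\theta))$, each of $|Q-V|$, $|Z_m^2-V|$ and $|\nu_n(f)|$ is at most $\varepsilon R$. Finally, $\psi_m(X_k)-\hat s_m=nY_k-W_n$, so $\hat V_m=(nQ-Z_m^2)/(n-1)$. Consequently
$$|\hat V_m-V|\le\frac{n|Q-V|+|Z_m^2-V|}{n-1}\le\frac{n+1}{n-1}\,\varepsilon R\le2\varepsilon R. \qquad ∎$$

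## Appendix B: Key concentration inequality

The following is the usual exponential moment argument of Bernstein and Freedman (1975), applied to a stopped martingale.

**Lemma B.1.** *Let $(M_k,\mathcal F_k)_{0\le k\le n}$ be a real martingale with $M_0=0$ and increments $d_k=M_k-M_{k-1}$, and let $\eta>0$. Suppose that for every $k\ge1$, almost surely on $\{|M_{k-1}|\le1\}$,*
$$|d_k|\le\eta\qquad\text{and}\qquad\mathbb E[d_k^2\mid\mathcal F_{k-1}]\le\eta/n .$$
*Then, for $0<\varepsilon\le1$,*
$$\mathbb P(|M_n|>\varepsilon)\le2\exp\big(-\varepsilon^2/(4\eta)\big).$$

*Proof of Lemma B.1.* Let $\tau$ be the first $k$ with $|M_k|>\varepsilon$, and set $\tau=n$ if there is none. The event $\{k\le\tau\}$ belongs to $\mathcal F_{k-1}$ and implies $|M_{k-1}|\le1$. So the variables $d_k'=d_k\mathbf 1_{\{k\le\tau\}}$ are martingale differences that satisfy both bounds almost surely, and their sum is $M_\tau$.

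Take $\lambda=\varepsilon/(2\eta)$, so that $|\lambda d_k'|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{\pm\lambda d_k'}\mid\mathcal F_{k-1}\big]\le1+\lambda^2\eta/n .$$
Successive conditioning gives $\mathbb E[e^{\pm\lambda M_\tau}]\le e^{\lambda^2\eta}$. If $|M_n|>\varepsilon$, then $|M_\tau|>\varepsilon$. By Markov's inequality, the latter event has probability at most $2e^{\lambda^2\eta-\lambda\varepsilon}=2e^{-\varepsilon^2/(4\eta)}$. ∎
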